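\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[parfill]{parskip}
\declaretheorem[style=plain,numberwithin=section,name=Theorem]{theorem}
\declaretheorem[style=plain,sibling=theorem,name=Lemma]{lemma}
\declaretheorem[style=plain,sibling=theorem,name=Corollary]{corollary}
\declaretheorem[style=definition,sibling=theorem,name=Definition]{definition}
\declaretheorem[style=definition,sibling=theorem,name=Example]{example}
\declaretheorem[style=remark,sibling=theorem,name=Remark]{remark}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}

\title{Faithfulness for Learned Features:\\ Why Independence Suffices to Pass Stress Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

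\begin{document}
\maketitle

\begin{abstract}
A predictor is counterfactually invariant if intervening on a spurious attribute never changes its output. Since counterfactuals are unobserved, one usually enforces a conditional independence instead. This signature is insufficient in general. Classical faithfulness theorems do not repair it, because a learner searches a continuum of features for one that meets the constraint. We prove a faithfulness theorem that survives this search. Perturb each noise density of a continuous causal model with bounded noise by an arbitrarily small smooth random function. With probability one, simultaneously for all real-analytic mechanisms and all real-analytic features $F,G,H$, the independence $F\ind G\mid H$ holds only if it holds for \emph{every} choice of noise densities. The theorem has a version with discrete labels and selection. It follows that every analytic predictor with the signature is counterfactually invariant, example by example. This needs no invertibility and no bound on model size, and it allows hidden confounding between the attribute and the input. We also show that regularizing toward the signature learns an invariant predictor at a polynomial rate.
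\end{abstract}

\section{Introduction}

Suppose a model diagnoses disease from a scan, and we want its output to stay the same had the patient been imaged on another scanner. A stress test would check this by imaging the same patient twice. Usually we have no such pairs. We can only check that, within each diagnosis, the scores from the two scanners have the same distribution.

Veitch et al.\ \cite{VDYE21} showed that this kind of conditional independence is a \emph{signature} of models that pass stress tests, and proposed to enforce it during training. They also explained why the converse fails. An intervention can shuffle predictions among individuals without changing their distribution, and a hidden common cause can cancel a real effect. Fawkes and Evans \cite{FE23} went further: in unrestricted models, independences place no bound on how often a stress test fails. So when does enforcing the signature give us what we wanted?

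Causal inference has a standard reply to such counterexamples. They need exact cancellations, and a typical distribution is \emph{faithful}: it has no such cancellations \cite{SGS00,Mee95}. But that reply concerns a finite list of variables fixed in advance. A learned feature is chosen after seeing the distribution, by an optimizer that is rewarded for finding cancellations. An event of probability zero for each feature may be certain to occur for some feature.

In this paper we prove faithfulness for all real-analytic features at once. All three arguments of the conditional independence may be learned. The class includes networks of every size built from tanh, sigmoid, GELU, softmax attention and layer normalization (with its usual positive offset). We then deduce that the signature is sufficient, and draw consequences for training and domain shift.

\paragraph{Counterfactual Invariance}
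We predict a label $Y$ from an input $X$, and $Z$ is an attribute that should be irrelevant. Write $X(z)$ for the input that results from setting $Z$ to $z$.

\begin{definition}[\cite{VDYE21}]
A predictor $f$ is \emph{counterfactually invariant} if $f(X(z))=f(X(z'))$ almost surely, for each pair of values $z,z'$.
\end{definition}

\section{Causal Structure}

\subsection{Analytic Causal Models}

Consider a structural causal model on any finite acyclic graph. The noise variables $U_1,\dots,U_d$ are independent, with densities $p_1,\dots,p_d$ on $[0,1]$. Each continuous variable is a real-analytic function of its continuous parents and its own noise coordinates, for each value of its discrete parents. Each discrete variable takes finitely many values, with positive analytic probabilities given its parents. An example enters the sample with a positive analytic probability, which may depend on any of the variables. These functions are analytic for all real values of their continuous arguments. Any variable may be hidden.

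Collect the discrete variables into a \emph{state} $v\in\V$, and call $\omega=(v,u)$ a \emph{unit}. Sampled units have density proportional to
\begin{equation}\label{eq:law}
w(v,u)\prod_{i=1}^d p_i(u_i)\qquad\text{on }\Omega=\V\times[0,1]^d,
\end{equation}
where $w$ is the product of the discrete and selection probabilities.

A \emph{feature} is a map from $\Omega$ to a Euclidean space that, in each state, is analytic on a neighborhood of the cube. Every variable is a feature, and so is every analytic function of the variables. Our main theorem uses only that $\V$ is finite and $w$ is a positive feature, so we call any such pair $(\V,w)$ a \emph{model}. A model is \emph{continuous} if it has one state and $w\equiv1$, so that there are no discrete variables and no selection.

\subsection{The Causal and Anti-Causal Directions}

\begin{example}
We predict whether a shopper buys a product ($Y$) from its photograph ($X$), and want to ignore the lighting ($Z$). An unrecorded advertising budget affects the lighting, the rest of the photograph, and sales.
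\end{example}

\begin{example}
We predict disease ($Y$) from a scan ($X$), and want to ignore the scanner ($Z$). Unrecorded frailty affects all three, as well as admission to the study.
\end{example}

We say a problem has the \emph{causal direction} if $Y$ is an ancestor of neither $X$ nor $Z$. We say it has the \emph{anti-causal direction} if $Z$ is not an ancestor of $Y$; here $Y$ may cause $X$. These conditions include the two graphs of \cite{VDYE21}, and they allow confounding and selection anywhere.

In a \emph{prediction problem}, $X$ is a vector of continuous variables other than $Y$. Each of $Y,Z$ is either discrete or real-valued, and no other variable is discrete. If $Z$ is real-valued, its mechanism has nonvanishing derivative in one of its own noise coordinates.

\subsection{Typical Noise}

We make ``typical'' precise by a small random perturbation. Fix any smooth densities $b_1,\dots,b_d$ on $\R$ that are positive exactly on $(0,1)$. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For any $0<\sigma\le1/5$, set
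\begin{equation}\label{eq:noise}
p_i\propto a_ib_i,\qquad a_i(x)=1+\sigma\sum_{\ell\ge1}2^{-\ell^2}\sum_{k=0}^{2^\ell}\xi_{i\ell k}\,\psi(2^\ell x-k),
\end{equation}
where the $\xi_{i\ell k}$ are independent and uniform on $[-1,1]$. Then $1/2\le a_i\le3/2$. Each $p_i$ is infinitely differentiable, and tends to $b_i$ with all its derivatives as $\sigma\to0$. The noise coordinates remain independent, and the mechanisms are not perturbed.

\section{Observable Signatures Are Sufficient}

Why might $F\ind G\mid H$ hold for a structural reason? The natural answer is that, at a given level of $H$, the two features draw on separate noise coordinates. We could then take two units and build a third that has the $F$ of one and the $G$ of the other.

\begin{definition}
Let $\omega=(v,u)$ and $\omega'=(v',u')$, with $u,u'\in(0,1)^d$. They are \emph{$H$-matched} if a diffeomorphism between neighborhoods of them sends $\omega$ to $\omega'$ and preserves $H$. A \emph{splice} of them is a unit $(v'',u'')$, in any state, with $u_i''\in\{u_i,u_i'\}$ for all $i$. Coordinate $i$ is \emph{active} in state $v$ if $(F,G,H)(v,\cdot)$ depends on $u_i$.
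\end{definition}

For instance, two units with the same value of $H$ are matched if $H$ is a submersion at both, or if $H$ is constant near both.

\begin{restatable}[Faithfulness for learned features]{theorem}{faithful}\label{thm:main}
With probability one, the noise law \eqref{eq:noise} has the following property. For every model and all features $F,G,H$ such that $F\ind G\mid H$ under \eqref{eq:law}:
\begin{enumerate}
\item Any two $H$-matched units $\omega,\omega'$ have a splice $\omega''$ with
\[F(\omega'')=F(\omega),\qquad G(\omega'')=G(\omega'),\qquad H(\omega'')=H(\omega).\]
\item The independence persists when the densities of the coordinates that are active in every state are replaced by arbitrary densities on $[0,1]$. In a continuous model, it holds for every choice of densities $p_1,\dots,p_d$ on $[0,1]$.
\end{enumerate}
\end{restatable}

We call a noise law with this property \emph{faithful}. The order of the quantifiers is the point. The graph, the mechanisms, the selection rule and the features may all be chosen by an adversary who knows the noise law.

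Here is the idea of the proof. Conditional independence is a system of polynomial equations in the noise densities. Unless certain terms cancel identically, we find exponentially many (in $\ell$) of these equations that respond to separate groups of coefficients at level $\ell$ of \eqref{eq:noise}. The chance of nearly satisfying them all is doubly exponentially small. At the relevant precision, there are only $\exp(\ell^{O(1)})$ analytic features to try.

In simple cases one splicing rule serves all pairs.

\begin{restatable}{corollary}{disjoint}\label{cor:split}
Consider a continuous model with faithful noise. Suppose $H$ is constant or a submersion on $(0,1)^d$, and the set of pairs in the open cube with $H(u)=H(u')$ is connected. If $F\ind G\mid H$, there is one set $J$ of coordinates such that the splice $(u_J,u'_{J^c})$ satisfies part 1 of Theorem~\ref{thm:main} for all these pairs. In particular, two features are independent if and only if they depend on disjoint sets of noise coordinates.
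\end{restatable}

To study stress tests, we apply the theorem to two units that differ only in $Z$. Such units have essentially no splices except themselves. This gives a converse to Theorem 3.2 of \cite{VDYE21}.

\begin{restatable}{theorem}{sufficient}\label{thm:suff}
Consider a prediction problem with faithful noise, and any analytic predictor $f$. Then $f$ is counterfactually invariant in each of the following cases:
\begin{enumerate}
\item The direction is anti-causal and $f(X)\ind Z\mid Y$.
\item The direction is causal and $f(X)\ind Z$.
\item The direction is causal, $Y$ is discrete, and $f(X)\ind Z\mid Y$.
\end{enumerate}
\end{restatable}

The association between $Y$ and $Z$ need not be purely spurious in the sense of \cite{VDYE21}. For real-valued $Z$, the conclusion even covers values that never occur in training.

Call the problem \emph{ignorable} if, for some $z_0$, the sampled population satisfies $X(z_0)\ind Z\mid Y$ in cases 1 and 3, or $X(z_0)\ind Z$ in case 2. An invariant analytic predictor has $f(X)=f(X(z_0))$. So in ignorable problems the signature is \emph{equivalent} to counterfactual invariance. Without ignorability, the signature may reject an invariant predictor, but it still never accepts a non-invariant one.

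\begin{remark}[Connection to Fairness]
Take $Z$ to be a protected attribute. Anthis and Veitch \cite{AV23} obtain equivalences between counterfactual fairness and group fairness by assuming faithfulness between $Z$, $Y$ and $f(X)$. In the cases above, Theorem~\ref{thm:suff} proves the implication that this assumption supplies, for every analytic score at once. Equalized odds or demographic parity of the score implies that no individual's score depends on the attribute.
\end{remark}

\paragraph{What Remains of the Gap}
The hypotheses cannot simply be dropped. Let $Z$ be a fair coin independent of a scalar $U$, and let $f(x)=x$.
\begin{enumerate}
\item \emph{Some noise laws are unfaithful.} If $U$ is symmetric about $1/2$, take $X(0)=U$ and $X(1)=1-U$. The signature holds and invariance fails.
\item \emph{Analytic cannot be weakened to infinitely differentiable.} Let $Q$ be the distribution function of $U$, which is smooth under \eqref{eq:noise}. Take $X(0)=Q(U)$ and $X(1)=1-Q(U)$.
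\item \emph{The signature must be imposed on scores.} Let $\mu$ be the median of $U$, and take $X(0)=U$ and $X(1)=2\mu-U$. The decision $1[X>\mu]$ is independent of $Z$, yet it flips for almost every unit.
\end{enumerate}
Some restriction is also needed in part 2 of Theorem~\ref{thm:main}. Two coins whose biases are linear and quadratic in $U$ can be tuned to be independent under a given law of $U$ and dependent under others. Here $U$ is inactive.

\section{Performance Out of Domain}

Theorem~\ref{thm:main} is already a statement about domain shift. Take a continuous model with faithful noise, and a learned analytic representation $\phi$. If $Y\ind Z\mid\phi(X)$ in the training domain, the same holds in every domain obtained by changing the noise densities. The same is true of sufficiency, $Y\ind X\mid\phi(X)$. One training domain is enough for both conclusions.

\paragraph{Causal Regularization}
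We next analyze the training procedure of \cite{VDYE21}, for binary $Y$ and $Z$. Let $f_\theta(x)\in(0,1)$ be jointly analytic in $\theta\in\R^D$ and $x$. Let $R(\theta)$ be its risk under square error or cross entropy. In case 2 of Theorem~\ref{thm:suff}, let $M(\theta)$ be the Gaussian-kernel maximum mean discrepancy (MMD) \cite{GBR12} between the laws of $f_\theta(X)$ given $Z=0$ and $Z=1$. In cases 1 and 3, compute the MMD within each label and add the results. From $n$ independent examples, form the plug-in estimates $\hat R$ and $\hat M$, and take
\[\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \hat R(\theta)+n^{1/5}\hat M(\theta).\]
Here $\Theta$ is compact. We assume that its subset $\Theta^{\rm invar}$ of invariant predictors is nonempty; a constant predictor suffices.

Let $\mathcal Q$ be the set of all laws of $(U,Y,Z)$ that have the training marginal of $(U,Y)$, with the mechanisms producing $X$ unchanged. In these target domains $Z$ may be reassigned adversarially, unit by unit.

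\begin{restatable}{theorem}{learning}\label{thm:learn}
Suppose the noise is faithful, and the problem is ignorable and falls under one of the cases of Theorem~\ref{thm:suff}. There is an $\alpha>0$, depending on the problem and the family $f_\theta$, such that
\[\sup_{\text{units}}\big|f_{\hat\theta}(X(0))-f_{\hat\theta}(X(1))\big|=O_P(n^{-\alpha})\]
and
\[\sup_{Q\in\mathcal Q}\Big(R_Q(\hat\theta)-\min_{\theta\in\Theta^{\rm invar}}R_Q(\theta)\Big)\le O_P(n^{-\alpha}).\]
\end{restatable}

Thus the worst stress-test violation vanishes at a polynomial rate, although training never uses a counterfactual example.

\section{Related work}

Several papers study the gap between independence and counterfactual invariance. Fawkes and Evans \cite{FE23} show that, among discrete models satisfying the independences, the invariant ones form a null set. This is consistent with our results: they restrict to the models with the signature, while we draw a continuous noise law first and then quantify over predictors. Anthis and Veitch \cite{AV23} close the gap by assuming faithfulness for the predictor. Makar et al.\ \cite{MPM22} use accuracy to single out an invariant predictor when the association is purely spurious. Counterfactual maps can also be identified when mechanisms are invertible and observed covariates vary enough \cite{NAS23,BDP26}.

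A second line of work shows that faithfulness is typical, in linear Gaussian \cite{SGS00}, discrete \cite{Mee95} and nonparametric \cite{BFM24} networks. These theorems concern the finitely many independences among the nodes of a graph. Garrabrant \cite{Gar21} and Mayer \cite{May24} characterize \emph{structural independence}, meaning independence among functions of the noise that holds for all product laws. Our splices are in the spirit of their characterizations. Theorem~\ref{thm:main} adds that, in continuous models, a single typical product law has no other independences among analytic features. We know of no earlier result of this kind.

Without restrictions on features, accidental independences are plentiful \cite{HP99}. Manring and Huang \cite{MH26} obtain identifiability for nonlinear independent component analysis by contrasting analytic mixing with kinks in the source densities. We share the idea that analytic maps cannot imitate irregular noise. Our densities are smooth, our features need not be invertible, and we allow conditioning on a learned feature.

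Finally, two ingredients of the proof have precedents. Goldwasser et al.\ \cite{GGKP23} analyze unsupervised translation by randomly perturbing a distribution and taking a union bound over translators. The decoupling in Lemma~\ref{lem:rare} is a standard tool for anti-concentration of polynomials \cite{CTV06}, as is the use of many disjoint monomials \cite{RV13}.

\section{Discussion}

For typical noise, an analytic feature cannot satisfy a conditional independence by tuning itself to the densities of the noise it uses. This turns an observable constraint on a population into a guarantee about each of its members. Causal knowledge is still needed to choose a signature that useful predictors can meet.

The main limitations are analyticity and bounded continuous noise. ReLU networks and token-valued inputs are not covered, so the results do not apply literally to the text experiments of \cite{VDYE21}. Also, Theorem~\ref{thm:main} concerns exact independence. Near-cancellations are common even in linear models \cite{URBY13}, and we give no lower bound on the exponent in Theorem~\ref{thm:learn}. Finding conditions under which that exponent stays large in high dimensions is the natural next problem.

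\newpage
\appendix
\section{Proofs}

We use the following classical facts.
\begin{itemize}
\item A nonzero analytic function on a connected analytic manifold vanishes only on a null set.
\item (Sard \cite[3.4.3]{Fed69}.) A smooth map sends the set where its rank is below $r$ to a set of zero $r$-dimensional Hausdorff measure.
\item (Besicovitch \cite[Ch.~2]{Mat95}.) For Radon measures $\mu,m$ on a Euclidean space and $m$-almost every $x$, the ratio $\mu(B(x,\rho))/m(B(x,\rho))$ tends, as $\rho\to0$, to the density at $x$ of the absolutely continuous part of $\mu$.
\item (Bernstein; see \cite{Tre17}.) A function analytic near a cube has geometrically decaying coefficients in the tensor Chebyshev basis of that cube.
\item (\L ojasiewicz; see \cite{BM88}.) If $g$ is analytic on $\R^D$ and has a zero, then on each compact set $\operatorname{dist}(\theta,g^{-1}(0))\le C|g(\theta)|^\beta$ for some $C,\beta>0$.
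\end{itemize}

\faithful*

Write $\Phi=(F,G,H)$. Let $\lambda$ be the law on $\Omega$ with uniform state and independent noise of density $\prod_i b_i$. A \emph{multiplier} is a tuple $q=(q_1,\dots,q_d)$ of bounded nonnegative Borel functions. It defines the law proportional to $m_q\lambda$, where $m_q(v,u)=w(v,u)\prod_iq_i(u_i)$. The true law has the multiplier $a$ of \eqref{eq:noise}. Call $q$ \emph{admissible} if it has the form of $a$ for some coefficients in $[-1,1]$. Admissible multipliers are uniformly bounded in $C^1$. Constants below never depend on the level $\ell$.

\subsection{Independence as a Polynomial Identity}

Let $r_v$ be the maximal rank of $H(v,\cdot)$. By analyticity it is attained almost everywhere. So, in state $v$, the law of $H$ is carried by countably many $r_v$-dimensional submanifolds and is absolutely continuous with respect to $r_v$-dimensional Hausdorff measure. These laws are mutually singular for different ranks. Hence $r_v$ is almost surely a function of $H$, and $F\ind G\mid H$ holds if and only if it holds conditionally on each value of $r_v$. Matched units have the same $r_v$. The states of a given rank form a model, so \emph{we may assume that $r_v=r$ in all states}.

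Call an open ball $B$ with rational center and radius \emph{good} if its closure lies in an open set $B'$ with two properties. First, $H$ is a submersion from an open neighborhood $O$ of $\Omega\cap H^{-1}(B')$ in $\V\times\R^d$ to a closed $r$-dimensional submanifold $\M$ of $B'$. Second, $H_*\lambda$ has a smooth positive density on $\M$.

\begin{lemma}\label{lem:good}
Good balls cover $H_*\lambda$-almost every point.
\end{lemma}
\begin{proof}
Cover the points of rank $r$ by countably many open sets $O_j$, on each of which $H$ is a submersion onto an analytic submanifold $\M_j$. Near a point of $\M_j\cap\M_k$, this intersection is the zero set of an analytic map on $\M_j$. So it is locally either null or all of $\M_j$. Together with Sard's theorem, this shows that for almost every $h$, the fiber $\Omega\cap H^{-1}(h)$ contains only points of rank $r$, and any two $\M_j$ through $h$ coincide near $h$.

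The fiber is compact, so finitely many $O_j$ that meet it cover it. They also cover $\Omega\cap H^{-1}(B')$ for a small neighborhood $B'$ of $h$, inside which their images coincide. The density of $\lambda$ is smooth on $\V\times\R^d$ and compactly supported. Integration along fibers therefore gives a smooth density on $\M$. It is positive at almost every $h$, and we shrink $B'$ accordingly.
\end{proof}

Define a law $\nu$ on pairs $x=(\omega,\omega')$ by drawing $h$ from $H_*\lambda$ and then two independent units from $\lambda(\cdot\mid H=h)$. Both marginals are $\lambda$. Over a good ball, $\nu$ lives on
\[W=\{(\omega,\omega')\in O\times O: H(\omega)=H(\omega')\}.\]
This is a manifold of dimension $2d-r$, and both projections to $O$ are submersions. On it, $\nu$ has a smooth density, which is positive when both noise vectors lie in the open cube.

Set
\begin{align*}
t_+(x)&=\big(H(\omega),F(\omega),G(\omega),F(\omega'),G(\omega')\big),\\
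t_-(x)&=\big(H(\omega),F(\omega),G(\omega'),F(\omega'),G(\omega)\big),
\end{align*}
and, for a bounded test function $\chi$,
\begin{equation}\label{eq:P}
P(q;\chi)=\int\big[\chi(t_+)-\chi(t_-)\big]\,m_q(\omega)\,m_q(\omega')\,d\nu .
\end{equation}
Under $(m_q\otimes m_q)\nu$, the two units are independent given $H$, and each has the conditional law determined by $q$. Exchanging their $G$ values preserves the joint law exactly when $F$ and $G$ are conditionally independent. Thus
\begin{equation}\label{eq:iff}
F\ind G\mid H\text{ under }q\quad\Longleftrightarrow\quad P(q;\chi)=0\text{ for all }\chi .
\end{equation}

\subsection{Derivatives of the Identity}

A pair $x$ has $2d$ noise coordinates, which we index by \emph{slots}: $x_{(i,1)}=u_i$ and $x_{(i,2)}=u_i'$. For a slot $s=(i,j)$, write $a_s=a_i$ and $q_s=q_i$. Let $A(v,v')$ consist of the slots $(i,1)$ with $i$ active in $v$ and the slots $(i,2)$ with $i$ active in $v'$.

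Fix a set $A$ of slots. A \emph{placement} is an injection $\iota$ from $A$ to the slots that preserves the index $i$. For each $s=(i,j)\in A$, perturb $a_i$ in a direction $\varphi_s$. By the product rule, the mixed derivative of $P(\cdot\,;\chi)$ at $a$ in these directions is
\[\sum_\iota\int[\chi(t_+)-\chi(t_-)]\,w(\omega)w(\omega')\prod_{s\in A}\varphi_s(x_{\iota s})\prod_{s\notin\iota A}a_s(x_s)\,d\nu .\]
This is the integral of $\big(\bigotimes_s\varphi_s\big)\otimes\chi$ against a finite signed measure $T_A$ on points $\zeta=((\zeta_s)_{s\in A},\zeta_t)$. That measure is a sum of \emph{pieces}, indexed by $(v,v',\iota,\pm)$. Each piece is $\pm$ the pushforward under
\[\pi(x)=\big((x_{\iota s})_{s\in A},\,t_\pm(x)\big)\]
of $\nu$, restricted to the states $(v,v')$ and multiplied by a bounded positive weight. Call a piece \emph{principal} if $\iota A=A(v,v')$. Let $T_A^0$ be the sum of the principal pieces, and put $e=|A|-r$.

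\begin{lemma}\label{lem:sheets}
The principal pieces are absolutely continuous with respect to $e$-dimensional Hausdorff measure. They are carried by countably many $e$-dimensional submanifolds, called \emph{sheets}, each lying over a good ball. The other pieces give the sheets no mass. At every point of a sheet:
\begin{enumerate}
\item[(a)] each coordinate $\zeta_s$, $s\in A$, has nonzero differential on the sheet;
\item[(b)] for every partition of $A\cup\{t\}$ into at least two parts, the ranks of the projections of the sheet onto the parts sum to at least $e+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work over a good ball. Discard the closed $\nu$-null set where the partial derivative of $\Phi$ in some active slot vanishes. The kernel of $d\pi$ on the tangent space of $W$ consists of the vectors that vanish on $\iota A$ and are annihilated by $d\Phi$ at both units. Its dimension is at most $2d-|A|$, with equality exactly when $A(v,v')\subseteq\iota A$. So $\pi$ has rank $e$ in that case, and rank at least $e+1$ otherwise. For principal pieces, the constant rank theorem gives the sheets and the absolute continuity.

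Let $L$ be a tangent space of a sheet, and fix $s\in A$. By symmetry, suppose $\iota s=(i,1)$. Since $W\to O$ is a submersion, $L$ contains a vector $\tau$ whose entries at the slots placed on the first unit are $1$ at $s$ and $0$ elsewhere. This proves (a). These slots are exactly the active coordinates of the first unit. Therefore:
\begin{quote}
$(*)$ Every vector of $L$ with these entries has a nonzero $t$-component, because that component contains $\partial_i\Phi(\omega)\ne0$.
\end{quote}
The ranks in (b) always sum to at least $e$. If they sum to $e$, then $L$ is the direct sum of its projections. Choose a part that does not contain $t$, and take $s$ in it. The projection of $\tau$ onto this part then lies in $L$, contradicting $(*)$. This proves (b).

By $(*)$, no coordinate direction $s\in A$ is tangent to a sheet. So every line in such a direction meets a sheet in a countable set.

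Now take a non-principal piece. If $A(v,v')\not\subseteq\iota A$, then locally some $e+1$ coordinates of $\pi$ form a submersion. Hence the piece gives no mass to an $e$-dimensional manifold. If $A(v,v')\subsetneq\iota A$, some $s\in A$ is placed on an inactive slot. Under $\nu$, given the states, that slot has a density and is independent of all other slots. It also does not affect $t_\pm$. By Fubini's theorem, the piece gives the sheets no mass.
\end{proof}

Our goal is to show that conditional independence forces $T_A^0=0$ for every $A$.

\subsection{Ruling Out Accidental Solutions}

Write each coefficient in \eqref{eq:noise} as $\xi=\sum_{j\ge1}2^{-j}\epsilon_j$, with independent uniform signs $\epsilon_j$, called its \emph{digits}. The \emph{leading digits} of level $\ell$ are the first two digits of the coefficients $\xi_{i\ell k}$. Put
\[\delta=2^{-\ell},\qquad N_\ell=\lceil\delta^{-1/(4d+2)}\rceil,\qquad\eta_\ell=2^{-\ell^3}.\]
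An \emph{array} is a set of distinct leading digits of level $\ell$, arranged in $N_\ell$ columns and $n$ rows, where $1\le n\le2d$. Two settings $\epsilon,\epsilon'$ of an array have $2^n$ \emph{hybrids}, obtained by taking each row from one or the other. For a function $Q$ of the digits, let $\Delta_{\epsilon,\epsilon'}Q$ be its alternating sum over the hybrids.

A \emph{system} is a countable family of Borel functions of the digits. It is \emph{$\eta$-responsive at level $\ell$} if some array has the following property. For every setting of the other leading digits of level $\ell$, and all $\epsilon,\epsilon'$ that are opposite throughout some column, some member $Q$ has $|\Delta_{\epsilon,\epsilon'}Q|>\eta$. This is a Borel event that does not depend on the leading digits of level $\ell$.

\begin{lemma}\label{lem:rare}
Fix a system. The probability that it is $4^d\eta_\ell$-responsive at level $\ell$ while all its members are at most $\eta_\ell$ in absolute value is at most $\exp(-N_\ell/16^d)$.
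\end{lemma}
\begin{proof}
Condition on everything except the leading digits of level $\ell$, and suppose the system is responsive. Choose a witnessing array, and condition also on the digits outside it. Let $E$ be the set of settings of the array at which all members are at most $\eta_\ell$ in absolute value.

Take independent uniform $\epsilon,\epsilon'$. Applying Cauchy--Schwarz once for each row gives
\[\Pr(E)^{2^n}\le\Pr(\text{all hybrids of }\epsilon,\epsilon'\text{ lie in }E).\]
On the latter event, every $|\Delta_{\epsilon,\epsilon'}Q|$ is at most $4^d\eta_\ell$, so no column is opposite throughout. This has probability $(1-2^{-n})^{N_\ell}$. Hence $\Pr(E)\le\exp(-N_\ell/4^n)$.
\end{proof}

A \emph{level-$\ell$ bump} on a Euclidean space is a function $\prod_j\psi(2^\ell y_j-k_j)$ with integers $k_j$. Let $\mathcal X_\ell(B)$ be the set of level-$\ell$ bumps in the variable $\zeta_t$ whose factor in the $H$-coordinates is supported in $B$. The \emph{format} of $(\Phi,w)$ is the number of states together with the output dimensions of $F,G,H$.

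\begin{lemma}\label{lem:net}
For each format there are nonrandom lists $\mathcal L_\ell$, each of at most $\exp(C\ell^{C})$ functionals $\tilde P(q;\chi)$, with the following property. For every $(\Phi,w)$ of that format, every good ball $B$ and all sufficiently large $\ell$, some $\tilde P\in\mathcal L_\ell$ satisfies
\[|\tilde P(q;\chi)-P(q;\chi)|\le\eta_\ell\quad\text{for all admissible }q\text{ and all }\chi\in\mathcal X_\ell(B).\]
\end{lemma}
\begin{proof}
Conditioning is not continuous in $H$, so we first smooth it. Put $\rho=2^{-\ell^4}$. Let $(\Lambda_j)$ be the partition of unity by products of hat functions on a grid of mesh $\rho$. Let $\nu_\rho^H$ have density
\[\sum_j\frac{\Lambda_j(H(\omega))\,\Lambda_j(H(\omega'))}{\int\Lambda_j(H)\,d\lambda}\]
with respect to $\lambda\otimes\lambda$, omitting terms with zero denominator. Its marginals are $\lambda$, and it is carried by pairs with $|H(\omega)-H(\omega')|\le C\rho$.

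Each of the two integrands in \eqref{eq:P} is a product $g(\omega)g'(\omega')$ of uniformly bounded functions. Here $g$ vanishes unless $H\in B$, and $\|g\|_{C^1}\le C2^\ell$. Let $\bar g,\bar g'$ be their conditional expectations given $H$ under $\lambda$. On $\M$, the function $\bar g$ is a fiber integral of $g\lambda$ divided by a smooth positive density, and it vanishes off $B$. So it is $C2^\ell$-Lipschitz on the support of $H_*\lambda$. The density of $\nu_\rho^H$ depends only on the two values of $H$, so
\[\Big|\int gg'\,d\nu_\rho^H-\int gg'\,d\nu\Big|
=\Big|\int\big[\bar g(H(\omega))-\bar g(H(\omega'))\big]\,\bar g'(H(\omega'))\,d\nu_\rho^H\Big|\le C2^\ell\rho .\]

Next consider all $(\tilde\Phi,\tilde w)$ whose components, in each state, are polynomials of degree at most $\ell^5$ in each variable, with Chebyshev coefficients in $2^{-\ell^5}\mathbb Z\cap[-\ell,\ell]$. There are at most $\exp(C\ell^C)$ of these. For each, define $\tilde P$ by \eqref{eq:P} using $\tilde\Phi$, $\tilde w$ and $\nu_\rho^{\tilde H}$. These functionals form $\mathcal L_\ell$. By Bernstein's theorem, for large $\ell$ some $(\tilde\Phi,\tilde w)$ is uniformly within $\rho^2$ of $(\Phi,w)$.

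This replacement changes the integrands by at most $C2^\ell\rho^2$. The map $\varphi\mapsto\varphi\otimes\varphi/\!\int\varphi$ is $3$-Lipschitz on nonnegative functions in $L^1$. So it changes $\nu_\rho^H$ in total variation by at most
\[3\sum_j\|\Lambda_j(H)-\Lambda_j(\tilde H)\|_{L^1(\lambda)}\le C\rho .\]
The total error is at most $C2^\ell\rho$, which is below $\eta_\ell$ for large $\ell$.
\end{proof}

The next lemma is deterministic: it holds for every value of the digits.

\begin{lemma}\label{lem:resp}
Suppose $T_A^0\ne0$ for a nonempty $A$. Then there is a good ball $B$ such that, for all large $\ell$, the system $\{P(\cdot\,;\chi):\chi\in\mathcal X_\ell(B)\}$ is $2\cdot4^d\eta_\ell$-responsive at level $\ell$.
\end{lemma}
\begin{proof}
We find $N_\ell$ points at which $T_A$ is large, such that $T_A$ is small at all mixtures of their coordinates. For a point $\zeta$, let $\Psi_\zeta$ be the level-$\ell$ bump centered at $\zeta$ rounded coordinatewise to the grid $\delta\mathbb Z$. It equals $1$ within distance $\delta/2$ of $\zeta$ and vanishes beyond distance $C\delta$.

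\emph{Diagonal terms.} By Lemma~\ref{lem:sheets}, there is a sheet $\Gamma$, over a good ball $B$, on which $T_A$ has a nonzero density with respect to surface measure. Apply the Besicovitch theorem to the positive and negative parts of $T_A$. At almost every $\zeta\in\Gamma$ where the density is nonzero, one part gives mass of order $\delta^e$ to the ball of radius $\delta/2$. The other gives mass $o(\delta^e)$ to the ball of radius $C\delta$. Hence there are $\gamma>0$ and a compact set $E\subset\Gamma$ of positive surface measure such that, for all large $\ell$,
\begin{equation}\label{eq:diag}
|T_A(\Psi_\zeta)|\ge\gamma\delta^e\quad\text{for every }\zeta\in E .
\end{equation}

\emph{Mixed terms.} Choose a density point of $E$. For $S\subseteq A\cup\{t\}$, let $k_S$ be the rank there of the projection of $\Gamma$ onto $S$. Some $k_S$ scalar coordinates in $S$ form a submersion near this point. Shrink $E$ to a small neighborhood of the point. Then, for $\zeta$ uniform on $E$, the probability that $\zeta_S$ lies in any given ball of radius $C\delta$ is $O(\delta^{k_S})$.

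Draw $\zeta^1,\dots,\zeta^{N_\ell}$ independently and uniformly from $E$. A \emph{mixed point} is $(\zeta_s^{c_s})_{s\in A\cup\{t\}}$, where the indices $c_s$ are not all equal. Grouping equal indices partitions $A\cup\{t\}$ into at least two parts, and the parts are independent. By Lemma~\ref{lem:sheets}(b), a mixed point lies in any given ball of radius $C\delta$ with probability $O(\delta^{e+1})$. Integrating against $|T_A|$ gives $\E|T_A(\Psi_{\rm mixed})|=O(\delta^{e+1})$.

There are at most $N_\ell^{2d+1}=O(\delta^{-1/2})$ choices of indices. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:mixed}
\sum_{\rm mixed}|T_A(\Psi_{\rm mixed})|\le\delta^{e+1/4}.
\end{equation}
By Lemma~\ref{lem:sheets}(a), except with probability $O(N_\ell^2\delta)=o(1)$, the numbers $\zeta_s^1,\dots,\zeta_s^{N_\ell}$ round to distinct grid points $\delta k(s,1),\dots,\delta k(s,N_\ell)$ in $[0,1]$, for each $s\in A$. Fix points with both properties.

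\emph{The array.} The rows are the slots of $A$. In row $s=(i,j)$ and column $c$, put the $j$th digit of $\xi_{i,\ell,k(s,c)}$. These digits are distinct. Let $\epsilon,\epsilon'$ be opposite throughout column $c$. Let $\chi$ be the $t$-factor of $\Psi_{\zeta^c}$, which belongs to $\mathcal X_\ell(B)$ for large $\ell$. Switching row $s=(i,j)$ from $\epsilon$ to $\epsilon'$ changes the $i$th component of the multiplier by $\kappa_s\varphi_s$, where
\[\kappa_s=\sigma2^{-\ell^2+1-j},\qquad\varphi_s(x)=\sum_{c'}\frac{\epsilon'_{sc'}-\epsilon_{sc'}}2\,\psi\big(2^\ell x-k(s,c')\big).\]
The coefficients of $\varphi_s$ lie in $\{0,\pm1\}$, the one at $c$ is nonzero, and $|\varphi_s|\le4$. Expanding the product and using \eqref{eq:diag} and \eqref{eq:mixed},
\[\Big|T_A\Big(\bigotimes_s\varphi_s\otimes\chi\Big)\Big|\ge\gamma\delta^e-\delta^{e+1/4}.\]

Up to sign, $\Delta_{\epsilon,\epsilon'}P(\cdot\,;\chi)$ is the average, over the box spanned by the hybrids, of the mixed derivative in the directions $\kappa_s\varphi_s$. However the other leading digits are set, every multiplier in this box is uniformly within $C2^{-\ell^2}$ of $a$. Using it in place of $a$ changes $T_A$ by at most $C2^{-\ell^2}$ in total variation. Therefore
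\[|\Delta_{\epsilon,\epsilon'}P(\cdot\,;\chi)|\ge\Big(\prod_s\kappa_s\Big)\big(\gamma\delta^e-\delta^{e+1/4}-C2^{-\ell^2}\big)\ge2^{-C\ell^2}\]
for large $\ell$. This eventually exceeds $2\cdot4^d\eta_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a format and a rational ball $B$. Each $\tilde P\in\mathcal L_\ell$ defines a nonrandom system $\{\tilde P(\cdot\,;\chi):\chi\in\mathcal X_\ell(B)\}$. The probability that the event of Lemma~\ref{lem:rare} occurs for one of them is at most
\[\exp\big(C\ell^C-N_\ell/16^d\big),\]
which is summable in $\ell$. There are countably many formats and rational balls. By Borel--Cantelli, almost surely each of them has such an event at only finitely many levels. Fix digits with this property.

Suppose $F\ind G\mid H$, so that $P(a;\cdot)=0$. We claim that
\begin{equation}\label{eq:cancel}
T_A^0=0\quad\text{for every }A .
\end{equation}
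For $A=\emptyset$ we have $T_A=P(a;\cdot)=0$, and Lemma~\ref{lem:sheets} gives $T_A^0=0$. Suppose the claim fails for a nonempty $A$. Take $B$ from Lemma~\ref{lem:resp} and, for each large $\ell$, take $\tilde P$ from Lemma~\ref{lem:net}. Alternating sums of $\tilde P$ and $P$ differ by at most $4^d\eta_\ell$, so the system of $\tilde P$ is $4^d\eta_\ell$-responsive. At $a$, all its members are at most $\eta_\ell$ in absolute value. This happens at every large level, a contradiction.

\emph{Part 1.} Fix states $(v,v')$ and let $A=A(v,v')$. The piece $(v,v',\mathrm{id},+)$ is principal. By \eqref{eq:cancel}, it is dominated by the total variation of the negative principal pieces. So for $\nu$-almost every $x=(\omega,\omega')$ in these states, there are a pair $\tilde x=(\tilde\omega,\tilde\omega')$ and a placement $\iota$ onto the active slots of $\tilde x$ such that
\[\tilde x_{\iota s}=x_s\quad(s\in A),\qquad t_-(\tilde x)=t_+(x).\]
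The second equation gives $\Phi(\tilde\omega)=(F(\omega),G(\omega'),H(\omega))$. By the first, each active coordinate $i$ of $\tilde\omega$ equals $u_i$ or $u_i'$. Resetting each inactive coordinate to $u_i$ gives the required splice.

There are finitely many ways to splice, so the pairs that have such a splice form a closed set. This set contains the support of $\nu$. Now let $\omega,\omega'$ be matched by a diffeomorphism $D$. For almost every $\omega_1$ near $\omega$, the value $H(\omega_1)$ lies in a good ball. Then $(\omega_1,D\omega_1)$ is a point of $W$ at which $\nu$ has positive density. Letting $\omega_1\to\omega$ shows that $(\omega,\omega')$ is in the support of $\nu$.

\emph{Part 2.} Let $q$ be a multiplier that differs from $a$ only in coordinates active in every state. Then $q_s=a_s$ on every inactive slot. Call two sets of slots equivalent if a placement maps one onto the other. For a representative $A$ of each class, consider
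\[T_A^0\Big(\bigotimes_{s\in A}q_s\otimes\chi\Big).\]
This equals the contribution to $P(q;\chi)$ of the states with $A(v,v')$ equivalent to $A$, multiplied by the number of placements of $A$ onto itself. By \eqref{eq:cancel}, each contribution vanishes. So \eqref{eq:iff} gives the independence under $q$.

An arbitrary new density $p_i'$ corresponds to $q_i=p_i'/b_i$, which may be unbounded. Apply the result to truncations of $q$. The independence says that, for bounded $g_1=g_1(F)$ and $g_2=g_2(G)$,
\[\E_\lambda[g_1g_2m_q\mid H]\,\E_\lambda[m_q\mid H]=\E_\lambda[g_1m_q\mid H]\,\E_\lambda[g_2m_q\mid H].\]
This identity passes to the limit by dominated convergence. Finally, in a continuous model the densities of inactive coordinates do not affect the law of $\Phi$.
\end{proof}

\subsection{Consequences}

\disjoint*
\begin{proof}
The pairs form a connected analytic manifold, and all of them are matched. For each $J$, the pairs for which $(u_J,u'_{J^c})$ works form the zero set of an analytic map. By Theorem~\ref{thm:main}, these finitely many sets cover the manifold. So one has positive measure, and hence is the whole manifold.

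For constant $H$, this says that $F$ depends only on $u_J$ and $G$ only on $u_{J^c}$. Conversely, such features are independent.
\end{proof}

\sufficient*
\begin{proof}
Take $F=f(X)$ and $G=Z$. Take $H=Y$ in cases 1 and 3, and take $H$ constant in case 2. Let $y$ denote the label if it is discrete, and omit it otherwise. Solving the structural equations gives $X(z)=g(z,y,u)$, with $g$ analytic in its continuous arguments. Indeed, in case 1 the intervention leaves $Y$ unchanged, and in the other cases $g$ does not depend on $y$.

Suppose $Z$ is discrete. For $u$ in the open cube, the units $((y,z),u)$ and $((y,z'),u)$ are matched by the identity on the noise. The splice given by Theorem~\ref{thm:main} has noise $u$. Its value of $G$ forces its attribute to be $z'$. If the label is discrete, then either its value of $H$ forces the label to be $y$, or we are in case 2 and the label does not affect $F$. Its value of $F$ now gives $f(g(z',y,u))=f(g(z,y,u))$.

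Suppose $Z$ is real-valued, and let $i$ be its own noise coordinate in which it is strictly monotone. Neither $g$ nor $H$ depends on $u_i$. So two units that differ only in $u_i$ are matched by a translation, and they have different values of $Z$. As before, we may take their splice to have the same state, so it is one of the two units. Its value of $G$ forces it to be the second. Its value of $F$ then shows that both units receive the same prediction. Thus $z\mapsto f(g(z,y,u))$ is constant on an interval. Being analytic, it is constant on $\R$.

In both cases the conclusion extends to the closed cube by continuity.
\end{proof}

\learning*
\begin{proof}
The Gaussian MMD vanishes only for equal laws \cite{GBR12}. By Theorem~\ref{thm:suff} and ignorability, the zeros of $M$ in $\R^D$ are exactly the invariant parameters. Each squared MMD is the integral of a jointly analytic function against a fixed compactly supported signed measure, so it is analytic in $\theta$. Let $V(\theta)$ be the supremum over units of $|f_\theta(X(0))-f_\theta(X(1))|$. It is locally Lipschitz and vanishes on the zeros of $M$. The \L ojasiewicz inequality for the sum of the squared MMDs gives
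\[V(\theta)\le CM(\theta)^\beta\quad\text{on }\Theta,\text{ for some }\beta>0 .\]

The losses and kernel embeddings are bounded and Lipschitz in $\theta\in\Theta$, and every $(y,z)$ has positive probability. For fixed $\theta$, given group sizes of order $n$, the error of an empirical mean embedding has mean $O(n^{-1/2})$. By the bounded differences inequality it has sub-Gaussian tails at that scale. The same holds for the empirical risk. A union bound over a $1/n$-net of $\Theta$ gives
\[\sup_\Theta|\hat R-R|+\sup_\Theta|\hat M-M|=O_P(n^{-2/5}).\]
Let $\theta^*$ minimize $R$ on the compact set $\Theta^{\rm invar}$. Since $M(\theta^*)=0$, the definition of $\hat\theta$ yields
\[R(\hat\theta)+n^{1/5}M(\hat\theta)\le R(\theta^*)+O_P(n^{-1/5}).\]
Hence $M(\hat\theta)=O_P(n^{-1/5})$, and so $V(\hat\theta)=O_P(n^{-\beta/5})$.

The pair $(X(0),Y)$ is a function of $(U,Y)$, so it has the same law under every $Q\in\mathcal Q$. The loss is Lipschitz on the compact range of the scores. Therefore $|R_Q(\theta)-R(\theta)|\le CV(\theta)$ for all $Q\in\mathcal Q$ and $\theta\in\Theta$. It follows that
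\[R_Q(\hat\theta)-\min_{\theta\in\Theta^{\rm invar}}R_Q(\theta)\le R(\hat\theta)-R(\theta^*)+CV(\hat\theta).\]
Both claims hold with $\alpha=\min(\beta,1)/5$.
\end{proof}

\end{document}
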